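# Steering single-input linear ensembles more than once in discrete time: a capacity threshold and the least growth rate of the inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider uniformly ensemble reachable discrete-time single-input linear systems that depend continuously on a parameter ranging over a Jordan arc. Such an ensemble can be steered from the origin close to any target. We ask whether it can be steered again from the nonzero state at which it has arrived. This is possible if and only if the spectrum has logarithmic capacity less than one. In that case some input has a dense trajectory, and we determine the least exponential growth rate of such an input. The answer comes from a sharp trade-off, expressed by a harmonic measure, between the growth of the input and the size of the state. If the capacity is at least one, every nonzero input drives the ensemble from the origin to infinity faster than any power of time. For arbitrary initial states, we characterize the exponential rate of the steering error by a Hautus-type test. All initial states can be steered if and only if the powers of the system matrix have a uniformly bounded subsequence. The results also apply to continuous-time systems sampled with a sufficiently short period.

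## 1 Introduction

Ensemble control asks for one input that serves a whole family of systems, cf. [2,5,7]. We study the discrete-time family

$$x_{t+1}(\theta)=A(\theta)x_t(\theta)+b(\theta)u_t,\qquad \theta\in\mathbf P,$$

where $\mathbf P\subset\mathbb C$ is a Jordan arc, $A:\mathbf P\to\mathbb C^{n\times n}$ and $b:\mathbf P\to\mathbb C^n$ are continuous, and the inputs $u_t\in\mathbb C$ do not depend on $\theta$. The states belong to the space $C_n(\mathbf P)$ of continuous functions $\mathbf P\to\mathbb C^n$ with the supremum norm. The solution starting at $x$ is

$$\varphi(T,u,x)=A^Tx+p_T(A)b,\qquad p_T(z)=\sum_{t=0}^{T-1}u_tz^{T-1-t}.\tag{1}$$

The states $p(A)b$, with $p$ a polynomial, are those reached exactly from the origin. We call them *attained*. The pair $(A,b)$ is *uniformly ensemble reachable* if the attained states are dense. We call a state $x$ *steerable* if for every $f\in C_n(\mathbf P)$ and $\varepsilon>0$ there are $T\ge1$ and $u$ with $\|\varphi(T,u,x)-f\|_\infty<\varepsilon$.

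Conditions for uniform ensemble reachability are given in [2,5,13]. Schönlein [12] uses (1) and the theorems of Weierstrass, Runge and Walsh to construct inputs. In continuous time the initial state is irrelevant, because the final time can be fixed in advance [16]. In discrete time, higher accuracy needs more steps, and the term $A^Tx$ changes with their number. Approximate reachability and approximate controllability are then different properties [3], and the discrete-time results of [2,12,13] start at the origin. Discrete-time ensembles with linear parameter variation are considered in [15]. Feedback of finite rank cannot remove an instability of the ensemble, since it leaves the essential spectrum unchanged [14].

*Problem statement.* Suppose that an input, for instance one of those constructed in [12], has been applied. Can the ensemble now be sent to a new target, or back to rest? If this can be repeated indefinitely, how large must the inputs be? Which other initial states are steerable?

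*Novelty and main contribution.* Let $(A,b)$ be uniformly ensemble reachable, and put

$$K=\bigcup_{\theta\in\mathbf P}\sigma(A(\theta)),\qquad \rho=\max_{z\in K}|z|,\qquad \operatorname{gr}(u)=\limsup_{t\to\infty}|u_t|^{1/t}.$$

We assume neither smoothness nor simple eigenvalues. The central result, Theorem 3, states that for every $R>\rho$

$$\min_{u\ne0,\ \operatorname{gr}(u)\le R}\ \liminf_{T\to\infty}\|\varphi(T,u,0)\|_\infty^{1/T}=r(R):=R\,e^{-1/\kappa(R)}.\tag{2}$$

Here $\kappa(R)/R$ is the largest normal derivative, on the circle $|z|=R$, of the harmonic measure of that circle in $\{|z|<R\}\setminus K$. The function $r$ decreases from $\rho$ to the logarithmic capacity $\operatorname{cap}K$. The questions above have the following answers.

- If $\operatorname{cap}K<1$, all attained states are steerable and some trajectory from the origin is dense. For $\rho>1$, the least growth rate of an input with a dense trajectory is the solution $R_*>\rho$ of $r(R_*)=1$ (Theorem 4).
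- If $\operatorname{cap}K\ge1$, no nonzero attained state is steerable. Every nonzero trajectory from the origin diverges faster than any power of $T$ (Theorem 4).
- The exponential rate of the steering error of an arbitrary initial state is determined by an analytic continuation property (Theorem 5).
- A generic initial state is always steerable. All initial states are steerable if and only if $\liminf_T\|A^T\|_\infty<\infty$ (Theorem 6).

For example, $x_{t+1}=\theta x_t+u_t$ with $\theta\in[-a,a]$ is uniformly ensemble reachable for every $a>0$. All its states are steerable precisely for $a\le1$, and all its attained states precisely for $a<2$. For $a=3/2$, a nonzero trajectory from the origin can return to a bounded set infinitely often only if $\operatorname{gr}(u)\ge R_*\approx3.39$.

The appearance of the capacity has a classical explanation. Steering $b$ to the origin means minimizing over monic polynomials, and Halmos [4] proved that the resulting Chebyshev constant of an operator is the capacity of its spectrum. Olshevsky [8] used the capacity to bound the control energy of finite-dimensional systems. These results do not involve a growth constraint on one infinite input sequence, as (2) does.

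The functions $z^{-T}p_T(z)$ are partial sums of one power series in $1/z$. Our lower bound uses harmonic majorants, as in Ostrowski's theory of overconvergence. Our construction is related to the weighted polynomial approximation of Pritsker and Varga [9], which is applied to universal Taylor series in [1]; see also [17] for partial sums with scalar weights. Theorem 5 is modelled on the Bernstein–Walsh theorem [18]. To our knowledge, formula (2), the value of $R_*$, the divergence at capacity one and the criteria of Theorems 5 and 6 are new.

*Organization.* Section 2 provides the potential theory. Section 3 treats discrete-time systems, beginning with the construction of inputs. Section 4 transfers the results to sampled continuous-time systems, and Section 5 comments on their scope.

*Notations.* We write $\widehat{\mathbb C}$ for the Riemann sphere, $D_R=\{|z|<R\}$, and $\partial_\nu$ for the outer normal derivative on $\partial D_R$. We put $\|h\|_E=\sup_E|h|$. Vectors carry the Euclidean norm and matrices the induced norm, and $\|\cdot\|_\infty$ is the supremum over $\mathbf P$. The letter $A$ also denotes the multiplication operator on $C_n(\mathbf P)$, whose spectrum is $K$. The steering error of $x$ is the seminorm

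$$e_T(x)=\min_{\deg p<T}\|A^Tx+p(A)b\|_\infty .$$

Constants $C$ may change from line to line but never depend on $T$.

## 2 Elements of Potential Theory

In this section $K$ is any finite union of Jordan arcs with connected complement, and $\rho=\max_K|z|$. Such a set is nowhere dense, and $G\setminus K$ is connected for every domain $G\supset K$. All its points are regular for the Dirichlet problem [10, Theorem 4.2.2].

### 2.1 The Green function

Let $g$ be the Green function of $\widehat{\mathbb C}\setminus K$ with pole at infinity, extended by zero to $K$. It is continuous on $\mathbb C$, positive and harmonic off $K$, and

$$g(z)=\log|z|-\log\operatorname{cap}K+O(1/|z|),\qquad z\to\infty.\tag{3}$$

Hence

$$\gamma(w)=|w|e^{-g(w)},\qquad \gamma(\infty)=\operatorname{cap}K,$$

defines a continuous function on $\widehat{\mathbb C}$. We need two classical inequalities, cf. [10, Section 5.5].

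**Theorem 1 (Bernstein, Walsh).** *A polynomial $p$ of degree $N$ with leading coefficient $a$ satisfies*

$$|p(z)|\le\|p\|_K\,e^{Ng(z)}\quad(z\in\mathbb C),\qquad \|p\|_K\ge|a|(\operatorname{cap}K)^N .$$

We use Runge's theorem in the following form. Let $L\subset\mathbb C$ be compact with connected complement and let $w_0\in\widehat{\mathbb C}\setminus L$. Then a function holomorphic near $L$ is, on some neighborhood of $L$, a uniform limit of rational functions with no pole other than $w_0$.

### 2.2 The harmonic measure of a circle

For $R>\rho$, let $\omega_R$ be the continuous function on $\overline{D_R}$ that is harmonic in $D_R\setminus K$, vanishes on $K$ and equals $1$ on $\partial D_R$. The reflection $\omega_R(z)=2-\omega_R(R^2/\bar z)$ extends it harmonically to $\rho<|z|<R^2/\rho$. We define

$$\kappa(R)=R\max_{|z|=R}\partial_\nu\omega_R(z),\qquad r(R)=Re^{-1/\kappa(R)}.$$

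Hopf's lemma gives $\kappa(R)>0$, so $0<r(R)<R$. For $0<s<R$, consider the continuous function

$$W_{R,s}(z)=\begin{cases}\log s+\omega_R(z)\log(R/s),&|z|\le R,\\ \log|z|,&|z|\ge R,\end{cases}$$

and abbreviate $W_R=W_{R,r(R)}$.

**Lemma 1.** *The function $W_R$ is subharmonic on $\mathbb C$. If $0<s<r(R)$, there is a circle centered on $\partial D_R$ over which the mean of $W_{R,s}$ is less than $\log R$.*

*Proof.* Each $W_{R,s}$ is harmonic off $K\cup\partial D_R$ and takes its minimum on $K$. It is therefore subharmonic off $\partial D_R$. For $\zeta\in\partial D_R$, Taylor expansion on both sides of $\partial D_R$ gives

$$\frac1{2\pi}\int_0^{2\pi}W_{R,s}(\zeta+\epsilon e^{it})\,dt=\log R+\frac{\epsilon}{\pi}\Big(\frac1R-\partial_\nu\omega_R(\zeta)\log\frac Rs\Big)+O(\epsilon^2).$$

If $s<r(R)$, the bracket is negative for some $\zeta$. If $s>r(R)$, it is positive for all $\zeta$, so $W_{R,s}$ is subharmonic on $\mathbb C$. Finally, $W_{R,s}\to W_R$ uniformly as $s\downarrow r(R)$. ∎

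**Lemma 2.** *The function $r$ is continuous and strictly decreasing on $(\rho,\infty)$. It tends to $\rho$ as $R\downarrow\rho$ and to $\operatorname{cap}K$ as $R\to\infty$.*

*Proof. Step 1: Continuity.* Let $\rho<R<R'$. On the annulus $\rho\le|z|\le R'$ we have $\omega_{R'}(z)\ge\log(|z|/\rho)/\log(R'/\rho)$. By the maximum principle,

$$0\le\omega_R-\omega_{R'}\le1-\frac{\log(R/\rho)}{\log(R'/\rho)}\qquad\text{on }\overline{D_R}.$$

Now let $R_j\to R$. On a fixed annulus around $\partial D_R$, the reflected functions $\omega_{R_j}$ are eventually harmonic with values in $[0,2]$, and they converge to $\omega_R$ on its inner part. By normality and the identity principle they converge locally uniformly on the annulus, together with their gradients. Thus $\kappa(R_j)\to\kappa(R)$.

*Step 2: Monotonicity.* For $R<R'$, the function $H=W_{R',r(R)}-W_R$ is superharmonic in the domain $D_{R'}\setminus K$ and has zero boundary values. If $H\equiv0$, then $W_R$ is harmonic off $K$. It then equals $\log|z|$ off $K\cup\{0\}$, which contradicts $W_R\ge\log r(R)$. So $H>0$, and Hopf's lemma gives $\partial_\nu H<0$ on $\partial D_{R'}$. This means $\kappa(R')\log(R'/r(R))<1$, that is, $r(R')<r(R)$.

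*Step 3: The limit at $\rho$.* The function $W_R-\log r(R)-g$ is bounded, subharmonic off $K$ and zero on $K$. It is therefore nonpositive, which gives $r(R)\ge\gamma(w)$ for $|w|\ge R$. Take $\zeta\in K$ with $|\zeta|=\rho$. Then $\gamma(R\zeta/\rho)\le r(R)<R$, and both bounds tend to $\rho$ as $R\downarrow\rho$.

*Step 4: The limit at infinity.* Put $c=\operatorname{cap}K$. By (3) and the maximum principle, $\omega_R\log(R/c)-g=O(1/R)$ on $\overline{D_R}$. So the harmonic function $\omega_R(z)\log(R/c)-\log(|z|/c)$ is $O(1/R)$ on $R/2\le|z|\le R$, and it vanishes on $\partial D_R$. After reflection, the interior gradient estimate bounds its gradient on $\partial D_R$ by $O(1/R^2)$. Hence $\kappa(R)\log(R/c)=1+O(1/R)$, and $\log r(R)=\log c+O(R^{-1}\log R)$. ∎

**Example 1.** Let $K=[-a,a]$ and $k=a^2/R^2$. In the unit disc slit along $[-\sqrt k,\sqrt k]$, consider

$$\operatorname{Re}\int_{\sqrt k}^{z}\frac{d\zeta}{\sqrt{(\zeta^2-k)(1-k\zeta^2)}} .$$

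The differential is purely imaginary along the slit and along the unit circle, so this function is a multiple of $\omega_R(Rz)$. Its normal derivative on the circle is $|1-kz^2|^{-1}$, with maximum $1/(1-k)$. Its value on the circle is half the complete elliptic integral of the first kind with modulus $\sqrt{1-k^2}$. In terms of the arithmetic–geometric mean,

$$r(R)=R\exp\Big(-\frac{\pi(1-k)}{4\operatorname{agm}(1,k)}\Big).\tag{4}$$

### 2.3 Node polynomials

**Lemma 3.** *For $R>\rho$ there are monic polynomials $\psi_N$ of degree $N$, with zeros in $\overline{D_R}$, such that $|\psi_N(z)|^{1/N}\to|z|$ locally uniformly in $|z|>R$ and*

$$\limsup_{N\to\infty}\|\psi_N\|_K^{1/N}\le r(R).$$

*Proof.* By Lemma 1, $\mu=\frac1{2\pi}\Delta W_R$ is a positive measure supported on $K\cup\partial D_R$. The difference $W_R(z)-\int\log|z-w|\,d\mu(w)$ is harmonic on $\mathbb C$ and grows at most logarithmically, so it is constant. Letting $z\to\infty$ shows that $\mu$ has mass one and that the constant is zero.

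Choose $N$ points in $\operatorname{supp}\mu$, repetitions allowed, whose normalized counting measures $\mu_N$ converge weak$^*$ to $\mu$. Let $\psi_N$ be the monic polynomial with these zeros. The convergence in $|z|>R$ holds because the kernel $\log|z-w|$ is continuous there. If $z_N\to z$ in $K$ along a subsequence, the principle of descent [11, Theorem I.6.8] gives

$$\limsup\int\log|z_N-w|\,d\mu_N(w)\le\int\log|z-w|\,d\mu(w)=\log r(R).$$

Applying this to maximum points of $|\psi_N|$ on $K$ proves the bound on $\|\psi_N\|_K$. ∎

## 3 Discrete-time single-input systems

Throughout this section $\mathbf P$ is a Jordan arc and the continuous single-input pair $(A,b)$ is uniformly ensemble reachable.

*Starting point: Known necessary conditions.* By [2,5], cf. also [12, Section 3], the pair has the following properties.

- **(N1)** The matrix $M(\theta)=\big(b(\theta),A(\theta)b(\theta),\dots,A(\theta)^{n-1}b(\theta)\big)$ is invertible for every $\theta$.
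- **(N2)** $A(\theta)$ and $A(\theta')$ have no common eigenvalue if $\theta\ne\theta'$.

**Lemma 4.**

(a) *$K$ is a union of $n$ Jordan arcs and has connected complement.*

(b) *There are $c_0>0$ and, for each $\delta>0$, a constant $C_\delta$ such that all nonzero polynomials satisfy*

$$c_0\|p\|_K\le\|p(A)b\|_\infty\le C_\delta\,e^{\delta\deg p}\|p\|_K.\tag{5}$$

(c) *A state $x$ is steerable if and only if $\inf_{T\ge1}e_T(x)=0$, and this holds if and only if $\liminf_Te_T(x)=0$.*

*Proof.* The columns of $p(A)M$ are $A^jp(A)b$ for $0\le j<n$. By (N1), $\|p(A)\|_\infty\le C\|p(A)b\|_\infty$. Since $|p(\lambda)|\le\|p(A(\theta))\|$ for $\lambda\in\sigma(A(\theta))$, the left inequality in (5) follows.

Over an arc, the eigenvalues can be labelled by $n$ continuous functions [6, Section II.5.2]. These are injective by (N2), so their images are Jordan arcs. For $w\notin K$, choose polynomials $p_j$ with $p_j(A)b\to(w-A)^{-1}b$, and put $q_j(z)=1-(w-z)p_j(z)$. Then $q_j(A)b\to0$, so $\|q_j\|_K\to0$, whereas $q_j(w)=1$. By the maximum principle, $w$ lies in no bounded component of $\mathbb C\setminus K$. This proves (a).

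The right inequality in (5) follows from Theorem 1 and the Dunford integral for $p(A)$ over a fixed contour in $\{0<g<\delta\}$.

For (c), the target $f=0$ shows that a steerable state has $\inf_{T\ge1}e_T(x)=0$. Since $e_T(x)=0$ implies $e_{T+1}(x)=0$, a zero infimum forces $\liminf_Te_T(x)=0$. Suppose finally that the lower limit is zero. Choose $q$ with $\|q(A)b-f\|_\infty<\varepsilon/2$, and then $T>\deg q$ with $e_T(x)<\varepsilon/2$. Adding $q$ to the minimizing polynomial steers $x$ into the $\varepsilon$-neighborhood of $f$. ∎

By (a), the results of Section 2 apply to $K$.

### 3.1 Inputs for attained initial states

Let $x=p(A)b$ be an attained state. Fix $R>\rho$, $s>r(R)$ and $\beta>0$. We construct an input that is bounded by $\beta R^t$ and leaves a state of norm at most $s^T$.

*Step 1. Choice of the nodes.* By Lemma 2 there are $\rho<R_1<R_2<R$ with $r(R_1)<s$. Choose $\alpha\in(0,1)$ such that

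$$r(R_1)^\alpha R_2^{1-\alpha}<s .$$

Put $N=\lfloor\alpha T\rfloor$, and let $\psi_N$ be the polynomial of Lemma 3 for the radius $R_1$.

*Step 2. Definition of the input.* Let $q_T$ be the remainder of $z^Tp(z)$ on division by $\psi_N$. Define $v_0,\dots,v_{T-1}$ by

$$\sum_{t=0}^{T-1}v_tz^{T-1-t}=-q_T(z).\tag{6}$$

The ensemble thus runs freely for $T-N$ steps and is then driven for $N$ steps. By (1), its final state is $(z^Tp-q_T)(A)b$.

*Step 3. Estimates.* The function $z^Tp/\psi_N$ is the sum of a polynomial and of $q_T/\psi_N$. The latter is holomorphic in $|z|>R_1$ and vanishes at infinity. Cauchy's formula therefore gives Hermite's representation

$$\frac{\psi_N(z)}{2\pi i}\int_{|w|=R_2}\frac{w^Tp(w)}{\psi_N(w)(w-z)}\,dw=\begin{cases}z^Tp(z)-q_T(z),&|z|<R_2,\\-q_T(z),&|z|>R_2.\end{cases}$$

We evaluate it on $K$ and on $\partial D_R$. Lemma 3 yields

$$\limsup_{T\to\infty}\|z^Tp-q_T\|_K^{1/T}\le r(R_1)^\alpha R_2^{1-\alpha}<s,\qquad \limsup_{T\to\infty}\|q_T\|_{\partial D_R}^{1/T}\le R^\alpha R_2^{1-\alpha}<R .$$

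The first bound and (5), with $\delta$ small, give $\|\varphi(T,v,x)\|_\infty\le s^T$ for large $T$. The second gives $\|q_T\|_{\partial D_R}\le\beta R^{T-1}$ for large $T$, and then $|v_t|\le\beta R^t$ by Cauchy's estimates. We have proved the next statement.

**Theorem 2.** *Let $(A,b)$ be uniformly ensemble reachable, let $x$ be an attained state, and let $R>\rho$, $s>r(R)$ and $\beta>0$. For all sufficiently large $T$, the input (6) satisfies*

$$|v_t|\le\beta R^t\quad(0\le t<T),\qquad \|\varphi(T,v,x)\|_\infty\le s^T .$$

### 3.2 Trajectories starting at the origin

No other construction improves on the rate in Theorem 2.

**Theorem 3.** *Let $(A,b)$ be uniformly ensemble reachable and let $R>\rho$. Every nonzero input sequence with $\operatorname{gr}(u)\le R$ satisfies*

$$\liminf_{T\to\infty}\|\varphi(T,u,0)\|_\infty^{1/T}\ge r(R).$$

*Equality holds for some input with $u_0=1$ and $|u_t|\le R^t$ for all $t$.*

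*Proof. Step 1: The lower bound.* Suppose that $\|\varphi(T,u,0)\|_\infty\le s^T$ for some $s\in(0,r(R))$ and infinitely many $T$. We consider only these $T$. By (5) and the growth assumption, the polynomials $p_T$ in (1) satisfy

$$\|p_T\|_K\le s^T/c_0,\qquad \|p_T\|_{\partial D_R}\le\sum_{t<T}|u_t|R^{T-1-t}\le R^Te^{o(T)} .$$

Apply the maximum principle to $\frac1T\log|p_T|-W_{R,s}$ in $D_R\setminus K$, and to $z^{-T}p_T$ outside $D_R$. This gives

$$\tfrac1T\log|p_T|\le W_{R,s}+o(1)\qquad\text{uniformly on }\mathbb C.\tag{7}$$

In $|z|>R$, the functions $z^{-T}p_T(z)$ converge to $F(z)=\sum_{t\ge0}u_tz^{-t-1}$, which is holomorphic and not identically zero. At a point with $F(z)\ne0$ we thus have $\frac1T\log|p_T(z)|\to\log|z|$. The sub-mean inequality for $\log|p_T|$ and (7) imply

$$\log|z|\le\frac1{2\pi}\int_0^{2\pi}W_{R,s}(z+\epsilon e^{it})\,dt\qquad\text{for all }\epsilon>0 .$$

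Such points are dense in $|z|>R$. By continuity, the inequality holds for all $z\in\partial D_R$. This contradicts Lemma 1.

*Step 2: Attainment.* Put $u_0=1$ and $T_1=1$. Suppose that $u_t$ has been defined for $t<T_j$. Apply Theorem 2 to the attained state $\varphi(T_j,u,0)$, with $s=r(R)+1/j$ and $\beta=R^{T_j}$. Take $T$ so large that also $s^T\le(r(R)+2/j)^{T_j+T}$. Set $u_{T_j+t}=v_t$ for $0\le t<T$, and $T_{j+1}=T_j+T$. The resulting input satisfies $|u_t|\le R^t$, and

$$\|\varphi(T_{j+1},u,0)\|_\infty^{1/T_{j+1}}\le r(R)+2/j .\qquad ∎$$

For $\operatorname{cap}K<1$ we define a number $R_*$ as follows. If $\rho\le1$, then $R_*=1$. If $\rho>1$, then $R_*$ is the solution of $r(R_*)=1$ in $(\rho,\infty)$, which exists and is unique by Lemma 2.

**Theorem 4.** *Let $(A,b)$ be uniformly ensemble reachable.*

(a) *Suppose that $\operatorname{cap}K<1$. Then every attained state is steerable, and*

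$$\min\big\{\operatorname{gr}(u):\ \{\varphi(T,u,0)\}_{T\ge0}\text{ is dense in }C_n(\mathbf P)\big\}=R_* .$$

*If moreover $\rho>1$, then $\|\varphi(T,u,0)\|_\infty\to\infty$ exponentially for every nonzero input with $\operatorname{gr}(u)<R_*$.*

(b) *Suppose that $\operatorname{cap}K\ge1$. Then no nonzero attained state is steerable, and every nonzero input satisfies*

$$\lim_{T\to\infty}T^{-j}\|\varphi(T,u,0)\|_\infty=\infty\qquad\text{for all }j\in\mathbb N .$$

*Proof.* (a) Every $R>R_*$ satisfies $R>\max\{1,\rho\}$ and $r(R)<1$. By Theorem 2 and Lemma 4(c), attained states are steerable.

Let $(q_j)$ enumerate the polynomials with coefficients in $\mathbb Q+i\mathbb Q$, so that the states $q_j(A)b$ are dense. Put $R_j=R_*+1/j$. We build the input in blocks. For the $j$th block, apply Theorem 2 to the current state with $R=R_j$, $\beta=1$ and some $s\in(r(R_j),1)$. Choose $T>\deg q_j$ so large that $s^T<1/j$ and all coefficients of $q_j$ have modulus at most $R_j^{T-1-\deg q_j}$. Add the coefficient of $z^i$ in $q_j$ to $v_{T-1-i}$, for each $i$.

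The block ends within distance $1/j$ of $q_j(A)b$, so the trajectory is dense. Its $t$th entry has modulus at most $2R_j^t$. Since $R_j>1$, the same bound holds with $t$ counted from time zero. Hence $\operatorname{gr}(u)\le R_*$.

Conversely, let $u\neq0$ and $\operatorname{gr}(u)<R_*$. If $\rho>1$, choose $R$ with $\max\{\rho,\operatorname{gr}(u)\}<R<R_*$. Then $r(R)>1$, and Theorem 3 gives exponential divergence. If $\rho\le1$, then $\|p_T\|_K\le m:=\sum_t|u_t|<\infty$. By (5), the trajectory stays at distance at least $c_0$ from $(m+1)b$. In neither case is it dense.

(b) Let $x=p(A)b$, where $p\ne0$ has leading coefficient $a$. If $\deg q<T$, then $z^Tp+q$ has the same leading coefficient. Theorem 1 and (5) give

$$e_T(x)\ge c_0|a|(\operatorname{cap}K)^{T+\deg p}\ge c_0|a| .$$

So $x$ is not steerable. For $\operatorname{cap}K>1$, the estimate also shows that every nonzero trajectory from the origin diverges exponentially.

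Now let $\operatorname{cap}K=1$. After a time shift we may assume $u_0\ne0$. By (3), $g(w)=\log|w|+\operatorname{Re}\phi(w)$, where $\phi$ is holomorphic in $\widehat{\mathbb C}\setminus\overline{D_\rho}$ and $\phi(\infty)=0$. If $\phi\equiv0$, then $g=\log|w|$ off $K\cup\{0\}$. This is impossible, because $g\ge0$ and $K$ is nowhere dense. Hence $\phi(w)=cw^{-k}+O(w^{-k-1})$ with $c\ne0$ and $k\ge1$. Consider

$$G_T(w)=w^{-T}p_{T+1}(w)\,e^{-T\phi(w)}=\Big(\sum_{t=0}^Tu_tw^{-t}\Big)\sum_{i\ge0}\frac{(-T\phi(w))^i}{i!}.$$

By Theorem 1, $|G_T|\le\|p_{T+1}\|_K$ in $|w|>\rho$. For $T\ge jk$, the coefficient of $w^{-jk}$ in $G_T$ is a polynomial in $T$ with leading term $u_0(-cT)^j/j!$. Cauchy's estimate bounds its modulus by $\rho^{jk}\|p_{T+1}\|_K$. Thus $\liminf_TT^{-j}\|p_{T+1}\|_K>0$ for every $j$. Using this with $j+1$ in place of $j$, together with (5), completes the proof. ∎

**Example 2.** For $x_{t+1}=\theta x_t+u_t$ on $[-a,a]$ we have $\rho=a$ and $\operatorname{cap}K=a/2$. For $1<a<2$, formula (4) shows that $R_*$ is the solution $R>a$ of

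$$4\operatorname{agm}(1,a^2/R^2)\,\log R=\pi\,(1-a^2/R^2).$$

For $a=3/2$ this gives $R_*\approx3.39$.

### 3.3 Arbitrary initial states

In finite dimensions, the Hautus test for stabilizability asks that $x=(w-A)\xi+hb$ be solvable for every $x$ and all $|w|\ge1$. For the steering error of a given state of an ensemble, the solution has to be holomorphic in $w$, and $\gamma(w)$ takes the place of $|w|$. For $s>0$ put

$$S_s=\{w\in\widehat{\mathbb C}:\gamma(w)\ge s\}.$$

**Theorem 5.** *Let $(A,b)$ be uniformly ensemble reachable, $x\in C_n(\mathbf P)$ and $s>0$. The following are equivalent.*

(a) *$\limsup_{T\to\infty}e_T(x)^{1/T}<s$.*

(b) *There are an open set $U\subset\widehat{\mathbb C}$ containing $S_s$ and holomorphic maps $h:U\to\mathbb C$ and $\xi:U\to C_n(\mathbf P)$, with $h(\infty)=0$ if $\infty\in U$, such that*

$$x=(w-A)\xi(w)+h(w)b\qquad\text{for all }w\in U\cap\mathbb C.\tag{8}$$

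*Proof. Step 1: (a) implies (b).* Choose $s_0\in(0,s)$ and states $y_T=A^Tx+p_T(A)b$ with $\deg p_T<T$ and $\|y_T\|_\infty\le Cs_0^T$. Here $p_0=0$, and the $p_T$ need not come from a common input. The polynomial $d_T=p_{T+1}-zp_T$ has degree at most $T$, and $d_T(A)b=y_{T+1}-Ay_T$. By (5) and Theorem 1,

$$|d_T(w)|\le Cs_0^Te^{Tg(w)} .$$

The expression $\eta_T(w)=(w-A)^{-1}\big(d_T(w)-d_T(A)\big)b$ is a polynomial in $w$ of degree less than $T$, with values in $C_n(\mathbf P)$. For every $\delta>0$ it satisfies

$$\|\eta_T(w)\|_\infty\le C_\delta s_0^Te^{T(g(w)+\delta)} .$$

Indeed, the resolvent is bounded on $\{g\ge\delta\}$, which gives the estimate there without the factor $e^{T\delta}$. The maximum principle then covers $\{g<\delta\}$.

On $U=\{\gamma>s_0\}$ define

$$h(w)=-\sum_{T\ge0}\frac{d_T(w)}{w^{T+1}},\qquad \xi(w)=\sum_{T\ge0}\frac{y_T+\eta_T(w)}{w^{T+1}} .$$

The terms are holomorphic in $\widehat{\mathbb C}\setminus\{0\}$, vanish at infinity, and are bounded by $C_\delta|w|^{-1}(s_0e^\delta/\gamma(w))^T$. Both series therefore converge locally uniformly in $U$. Moreover,

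$$(w-A)\big(y_T+\eta_T(w)\big)-d_T(w)b=wy_T-y_{T+1}.$$

Since $|w|\ge\gamma(w)>s_0$, the right-hand side of (8) telescopes to $y_0=x$.

*Step 2: A dual estimate.* Assume (b). Choose a smooth function $\chi$ on $\widehat{\mathbb C}$ that has compact support in $U$, equals $1$ near $S_s$, and equals $0$ or $1$ near infinity. There is $s_0\in(0,s)$ with $\gamma\le s_0$ on $\operatorname{supp}(1-\chi)$. Fix $\delta>0$ with $s_0e^\delta<s$. Let $\chi_0$ be smooth, equal to $1$ near $K$ and compactly supported in $\{g<\delta\}$.

By the Hahn–Banach theorem, for each $T$ there is a functional $\ell$ of norm at most one with

$$\ell(A^Tx)=e_T(x),\qquad \ell(A^jb)=0\quad(0\le j<T).$$

The function $F(w)=\ell((w-A)^{-1}b)$ is holomorphic off $K$ and is $O(w^{-T-1})$ at infinity. Choose $\delta'\in(0,\delta)$ with $g\ge\delta'$ on $\operatorname{supp}(1-\chi_0)$. On $\{g=\delta'\}$ we have $|F|\le C$. The maximum principle for $\log|F|+Tg$ in $\{g>\delta'\}$ gives

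$$|w^TF(w)|\le C\big(e^\delta\gamma(w)\big)^T\qquad\text{on }\operatorname{supp}(1-\chi_0).\tag{9}$$

*Step 3: (b) implies (a).* All integrals in this step are area integrals. The Dunford integral in its Cauchy–Green form reads

$$A^Tx=-\frac1\pi\int_{\mathbb C}w^T\,\bar\partial\chi_0\,(w-A)^{-1}x .$$

Apply $\ell$ and insert $1=(1-\chi)+\chi$. On $(U\cap\mathbb C)\setminus K$, identity (8) gives $\ell((w-A)^{-1}x)=\ell(\xi)+hF$.

The functions $\chi\chi_0w^T\ell(\xi)$ and $\chi(1-\chi_0)w^ThF$, extended by zero, are smooth on $\mathbb C$. The first has compact support. The second is holomorphic and $O(w^{-2})$ near infinity. By Stokes' theorem, the $\bar\partial$-derivatives of both integrate to zero. Therefore

$$-\pi e_T(x)=\int(1-\chi)\,\bar\partial\chi_0\;w^T\ell\big((w-A)^{-1}x\big)-\int\chi_0\,\bar\partial\chi\;w^T\ell(\xi)+\int(1-\chi_0)\,\bar\partial\chi\;w^ThF .$$

Each integrand is supported in a compact subset of $\mathbb C\cap\operatorname{supp}(1-\chi)$ that does not depend on $T$. In the first two integrals, $|w|=\gamma(w)e^{g(w)}\le s_0e^\delta$, and the factors other than $w^T$ are bounded uniformly in $T$. The third is estimated by (9). Hence $e_T(x)\le C(s_0e^\delta)^T$, which gives (a). ∎

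**Remark 1.** Suppose that all eigenvalues are simple, which is condition (S2) of [12]. In suitable continuous coordinates, $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $b=(1,\dots,1)^\top$. A map $\xi$ as in (8) then exists precisely when

$$x_k(\theta)=h(\lambda_k(\theta))\qquad\text{whenever }\lambda_k(\theta)\in U .$$

Note that $S_1\cap K=\{z\in K:|z|\ge1\}$. Exponential decay of $e_T(x)$ thus puts no condition on $x$ away from this part of the spectrum. On and near it, $x$ must be given by a function that is holomorphic near all of $S_1$ and vanishes at infinity if $\operatorname{cap}K\ge1$.

Despite this rigidity, steerable states are plentiful, since they need a small error only along a subsequence of times. The next proof combines a Baire argument with a gliding hump, two devices familiar from the study of operator orbits.

**Theorem 6.** *Let $(A,b)$ be uniformly ensemble reachable.*

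(a) *The steerable states form a dense $G_\delta$ subset of $C_n(\mathbf P)$.*

(b) *If $\liminf_T\|A^T\|_\infty<\infty$, every state is steerable.*

(c) *If $\|A^T\|_\infty\to\infty$, the states with $e_T(x)\to\infty$ are dense. None of them can be steered arbitrarily close to the origin.*

*Proof.* (a) Choose $w_0\notin K$ with $0<|w_0|<1$. Let $Y$ be the set of states $h(A)b$, where $h$ is a finite sum $\sum_{k=1}^mc_k(z-w_0)^{-k}$. Apply Runge's theorem to $(z-w_0)p(z)$ and divide by $z-w_0$. This shows that every attained state $p(A)b$ is a limit of states in $Y$, so $Y$ is dense.

The function $z^Th(z)$ is the sum of a polynomial of degree less than $T$ and its principal part at $w_0$. The coefficients of this principal part are $O(T^m|w_0|^T)$. Hence $e_T(y)\to0$ for all $y\in Y$. By Lemma 4(c), the steerable states form the $G_\delta$ set $\bigcap_j\bigcup_{T\ge1}\{e_T<1/j\}$, and this set contains $Y$.

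(b) For $y\in Y$ we have $e_T(x)\le e_T(y)+\|A^T\|_\infty\|x-y\|_\infty$. Taking the lower limit in $T$ and then letting $y\to x$ gives $\liminf_Te_T(x)=0$.

(c) Nonempty open subsets of $\mathbf P$ are infinite. We can therefore choose pairwise disjoint sets $P_T\subset\mathbf P$ of $T+1$ points each, on which $\|A(\theta)^T\|\ge\frac12\|A^T\|_\infty$. For $\theta\in P_T$, choose unit vectors $v_\theta,v'_\theta$ with $\langle A(\theta)^Tv_\theta,v'_\theta\rangle=\|A(\theta)^T\|$.

By a dimension count, there are numbers $c_\theta$ with $\sum_{\theta\in P_T}|c_\theta|=1$ such that

$$\ell_T(x)=\sum_{\theta\in P_T}c_\theta\langle x(\theta),v'_\theta\rangle$$

vanishes on $b,\dots,A^{T-1}b$. Thus $e_T(x)\ge|\ell_T(A^Tx)|$. We multiply each $v_\theta$ by a unimodular number so that $c_\theta\langle A(\theta)^Tv_\theta,v'_\theta\rangle\ge0$.

Let $y\in C_n(\mathbf P)$ and $k_0\in\mathbb N$. The sets $J_k=\{T:4^k\le\|A^T\|_\infty<4^{k+1}\}$, $k\ge k_0$, are finite and cover all large $T$. Inductively choose $y_k\in C_n(\mathbf P)$ with $\|y_k\|_\infty\le2^{-k}$ and with the following finitely many prescribed values.

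- If $T\in J_{k_0}\cup\dots\cup J_{k-1}$, then $y_k=0$ on $P_T$.
- If $T\in J_k$, then $y_k(\theta)=\pm2^{-k}v_\theta$ on $P_T$. The sign is that of $\operatorname{Re}\ell_T\big(A^T(y+y_{k_0}+\dots+y_{k-1})\big)$, and is $+$ if this number is zero.

The state $x=y+\sum_{k\ge k_0}y_k$ satisfies $\|x-y\|_\infty\le2^{1-k_0}$. For $T\in J_k$, the summands after $y_k$ vanish on $P_T$, so

$$e_T(x)\ge|\operatorname{Re}\ell_T(A^Tx)|\ge2^{-k}\cdot\tfrac12\cdot4^k=2^{k-1}.$$

Hence $e_T(x)\to\infty$. Lemma 4(c) then gives $\inf_{T\ge1}e_T(x)>0$. ∎

For simple eigenvalues, the condition in (b) is equivalent to $\rho\le1$. In general it is stronger.

**Example 3.** Let $\mathbf P=[0,1]$ and

$$A(\theta)=\begin{pmatrix}0&-1\\1&2\theta\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.$$

Then $K$ is the right half of the unit circle. By Runge's theorem, $A+A^{-1}=2\theta I$ is a uniform limit of polynomials in $A$. Since $b,Ab$ is the standard basis, the Weierstrass theorem shows that the pair is uniformly ensemble reachable. We have $\rho=1$ and $\operatorname{cap}K=1/\sqrt2$, so all attained states are steerable. However, $A(1)$ has a nontrivial Jordan block. Thus $\|A^T\|_\infty\to\infty$, and some states are not steerable.

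## 4 Continuous-time single-input systems

Consider $\partial_tx=A(\theta)x+b(\theta)u(t)$, with $A$ and $b$ continuous on a Jordan arc. Assume that this system is uniformly ensemble reachable. By [16], this again means that the states $p(A)b$ are dense.

As in [12, Section 4], we use inputs that are constant on consecutive intervals of length $\tau$. There a nonzero initial state is absorbed into the target. This needs a final time fixed in advance, and so a period adapted to the data. Here we keep $\tau$ fixed and assume

$$\tau\max_{z\in K}|\operatorname{Im}z|<\pi.\tag{10}$$

*Step 1. The sampled pair.* At the sampling instants the system is described by

$$A_\tau=e^{\tau A},\qquad b_\tau=E(A)b,\qquad E(z)=\frac{e^{\tau z}-1}{z}.$$

The map $z\mapsto e^{\tau z}$ sends the strip $G=\{|\operatorname{Im}z|<\pi/\tau\}$ conformally onto $\mathbb C\setminus(-\infty,0]$. The image of $G\setminus K$ is connected and dense in the complement of the spectrum $K_\tau=e^{\tau K}$ of $A_\tau$. So $K_\tau$ has connected complement.

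*Step 2. Reachability of the sampled pair.* The entire function $E$ has no zero in $G$. Put $L(w)=\tau^{-1}\operatorname{Log}w$. For $j\ge0$, the function $h_j=L^j/(E\circ L)$ is holomorphic near $K_\tau$, and $h_j(A_\tau)b_\tau=A^jb$. By Runge's theorem, $A^jb$ is a limit of states $p(A_\tau)b_\tau$. Hence $(A_\tau,b_\tau)$ is uniformly ensemble reachable, and Section 3 applies to it.

**Theorem 7.** *Let $(A,b)$ be uniformly ensemble reachable and let $\tau>0$ satisfy (10). Then Theorems 2–6 hold for the sampled pair, with $K_\tau$ in place of $K$. In particular, its nonzero attained states are steerable if and only if $\operatorname{cap}(e^{\tau K})<1$. All its states are steerable if and only if $\liminf_{N\to\infty}\|e^{N\tau A}\|_\infty<\infty$.*

For a real interval $K=[a_1,a_2]$, repeated steering is thus possible precisely when $e^{\tau a_2}-e^{\tau a_1}<4$. For general $K$ it is possible for all sufficiently small $\tau$. In contrast, if $K$ meets the open right half-plane, no fixed period satisfying (10) serves all initial states.

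## 5 Comments

*Targets known in advance.* Any finite list of nonempty open sets $O_1,\dots,O_m\subset C_n(\mathbf P)$ can be visited in order, whatever the capacity. Put $V_m=O_m$, and let $V_j$ consist of the states in $O_j$ from which some input leads into $V_{j+1}$. Each $V_j$ is open, and it is nonempty by Theorem 6(a). The origin can be steered into $V_1$. The obstruction in Theorem 4(b) therefore concerns infinite lists, and targets or tolerances that are announced after the motion has begun.

*Real systems.* If $A$ and $b$ are real, then $\varphi(T,\operatorname{Re}u,\operatorname{Re}x)=\operatorname{Re}\varphi(T,u,x)$. Real initial states and targets need only real inputs, and the values $r(R)$ and $R_*$ are unchanged.

*Multi-input systems.* The necessity of $\operatorname{cap}K<1$ is specific to a single input. Let $A(\theta)=\operatorname{diag}(\theta,-\theta)$ on $[2,5]$, so that $\operatorname{cap}K=\sqrt{21}/2>1$. With $b=(1,1)^\top$ the pair is uniformly ensemble reachable, and no nonzero attained state is steerable. With the input matrix $B=I$, the system splits into two scalar ensembles of capacity $3/4$. Theorem 2, applied to both with a common $T$, shows that all attained states are steerable. A criterion for several inputs must therefore involve $B$, and we leave it open.

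## References

1. S. Charpentier, K. Maronikolakis: New results on universal Taylor series via weighted polynomial approximation. arXiv:2506.20224 (2025)
2. G. Dirr, M. Schönlein: Uniform and $L^q$-ensemble reachability of parameter-dependent linear systems. J. Differential Equations 283, 216–262 (2021)
3. P. A. Fuhrmann: On weak and strong reachability and controllability of infinite-dimensional linear systems. J. Optim. Theory Appl. 9, 77–89 (1972)
4. P. R. Halmos: Capacity in Banach algebras. Indiana Univ. Math. J. 20, 855–863 (1971)
5. U. Helmke, M. Schönlein: Uniform ensemble controllability for one-parameter families of time-invariant linear systems. Systems Control Lett. 71, 69–77 (2014)
6. T. Kato: Perturbation Theory for Linear Operators, 2nd edn. Springer (1976)
7. J.-S. Li, N. Khaneja: Ensemble control of Bloch equations. IEEE Trans. Automat. Control 54, 528–536 (2009)
8. A. Olshevsky: Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205 (2015)
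9. I. E. Pritsker, R. S. Varga: Weighted polynomial approximation in the complex plane. Constr. Approx. 14, 475–492 (1998)
10. T. Ransford: Potential Theory in the Complex Plane. Cambridge University Press (1995)
11. E. B. Saff, V. Totik: Logarithmic Potentials with External Fields. Springer (1997)
12. M. Schönlein: Polynomial methods to construct inputs for uniformly ensemble reachable linear systems. arXiv preprint (2021)
13. M. Schönlein, U. Helmke: Controllability of ensembles of linear dynamical systems. arXiv:1504.06167 (2015)
14. M. Schönlein, F. Wirth: Ensemble feedback methods for families of linear systems. arXiv:2606.22192 (2026)
15. L. Tie, J.-S. Li: On controllability of discrete-time linear ensemble systems with linear parameter variation. Proc. American Control Conference, 6357–6362 (2016)
16. R. Triggiani: Controllability and observability in Banach space with bounded operators. SIAM J. Control 13, 462–491 (1975)
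17. N. Tsirivas: Universal Taylor series on specific compact sets. arXiv:1506.01528 (2015)
18. J. L. Walsh: Interpolation and Approximation by Rational Functions in the Complex Domain, 5th edn. American Mathematical Society (1969)
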